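# The Cost of Robustness and of Accurate Prediction for Outlier Solving Sets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** A solving set is a subset of a data set that certifies its top distance-based outliers and then replaces the data set in classifying new objects. We study how far it must be enlarged to label the data correctly, that is, to be robust, and to raise few false alarms. The data are $N$ points in Euclidean space of fixed dimension $d$, weights are sums of $k$ nearest neighbor distances, and $\sigma$ is the minimum size of a solving set. On arbitrary data, the known factor $k$ for robustness has the right order already in the plane. On independent samples from a worst-case distribution, the right order is $k^{1/2}$, $k^{3/4}$ and $k^{9/10}$ for $d=2,3,4$, and $k$ for $d\ge5$. For such samples and $d\ge2$, the best subset of at most $\lambda\sigma$ points has worst-case false positive probability of order $\min\{1,\sqrt k\,\lambda^{-2/(d-1)}\}\,\sigma/N$, for $\lambda$ between a constant and $k^{(d-1)/2}$. No fixed $\lambda$ guarantees less than order $\sigma/(kN)$. The upper bounds for samples carry an additive term, which is negligible when $\sigma\ge k^{d+3}\log N$.

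**Index Terms—** Distance-based outliers, outlier prediction, solving sets, lower bounds.

## 1 Introduction

Distance-based methods score an object by its distances to its $k$ nearest neighbors and report the $n$ objects of highest score. Scoring a new object in the same way requires the whole data set. Angiulli, Basta and Pizzuti [1] proposed to keep only a *solving set*, a subset that suffices to exclude every discarded object from the outliers.

This compression has two side effects. First, a solving set may flag some of its own normal members. The remedy in [1] is a *robust* solving set, which is proved to be at most $k$ times larger and is observed to be less than twice as large. Second, a solving set may flag new objects that the full data set accepts. These false positives are measured in [1], but not bounded.

We ask how cheaply any method of selecting a subset can remove the two effects. Let $\sigma$ and $\rho$ be the minimum sizes of a solving set and of a robust solving set for $N$ points of $\mathbb R^d$. Put

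$$\alpha=\min\Big\{1,\frac{3(d-1)}{2(d+1)}\Big\},\qquad \psi=\min\big\{1,\sqrt k\,\lambda^{-2/(d-1)}\big\}.$$

Our contributions are the following. All constants depend on $d$.

- We determine the worst-case order of $\rho/\sigma$, both for arbitrary data and for independent, identically distributed (i.i.d.) data. In the latter case it is $k^\alpha$, up to an additive $O(k^{d+3}\log N)$ in $\rho$. See Table 1.
- For $d\ge2$, we construct distributions for which, with high probability, every subset of at most $\lambda\sigma$ sample points has false positive probability $\Omega((\psi+1/k)\sigma/N)$. Thus the order $\sigma/N$ cannot be improved until the model is about $k^{(d-1)/4}$ times larger than a minimum solving set.
- For every distribution and every $\lambda$ above a constant, we obtain a solving set within that budget with false positive probability $O(((\psi+k^{-1/2})\sigma+k^{d+2}\log N)/N)$. Up to the additive term, this is optimal for $\lambda\le k^{(d-1)/2}$.

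| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Upper bound of [1] | $k$ | $k$ | $k$ | $k$ | $k$ |
| Arbitrary data | $1$ | $k$ | $k$ | $k$ | $k$ |
| I.i.d. data | $1$ | $k^{1/2}$ | $k^{3/4}$ | $k^{9/10}$ | $k$ |

TABLE 1. Worst-case order of $\rho/\sigma$. The last row holds with high probability in the regime $\sigma\ge k^{d+3}\log N$.

The exponents come from a balance. Preserving weights to a relative error $\varepsilon$ costs a factor $\varepsilon^{-(d-1)/2}$. Sampling noise leaves at most about $\varepsilon\sqrt k\,\sigma$ objects within that error of the threshold, and each can be repaired with $k$ further points. The lower bounds make both costs unavoidable in a single distribution.

Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 builds the hard data sets and Section 5 derives the lower bounds. Section 6 proves the upper bounds. Section 7 discusses their scope.

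## 2 Related Work

Distance-based outliers are due to Knorr and Ng [2]. The ranking by sums of distances is that of Angiulli and Pizzuti [3].

The closest work is [1], which defines both kinds of solving set, proves their minimization NP-hard, and shows that $\rho\le k\sigma$. Angiulli [4] studies the related consistent subsets of nearest neighbor one-class classifiers, including their generalization. Sample compression arguments [5] give error bounds of order $|T|\log N/N$ for a consistent predictor determined by a subset $T$. Such bounds grow with $|T|$, so they do not say what additional points can achieve. We know of no earlier improvement on the factor $k$, and of no lower bound on the trade-off considered here.

Har-Peled and Kumar [6] approximate sums of $k$ nearest neighbor distances in space $\tilde O(N/k)$, for fixed dimension and accuracy. Brécheteau and Levrard [7] approximate the related distance to a measure by power functions with few centers. These summaries approximate the score. Our predictor must be a subset of the data, is judged by its decisions at an exact threshold, and has its size compared with $\sigma$.

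Two ideas below are borrowed. Nets of spacing $\sqrt\varepsilon$ on a sphere go back to Dudley [8], and Lemma 6.2 adapts their use for approximate Voronoi diagrams by Arya, Malamatos and Mount [9]. The anti-concentration step of Lemma 6.4 is a Poisson analogue of Erdős's bound for the Littlewood–Offord problem [10].

## 3 Problem Formulation

Let $D$ consist of $N$ points of $\mathbb R^d$, with repetitions counted as distinct objects. Let $2\le k\le N$ and $1\le n\le N$. For $T\subseteq D$, the *weight* $w(x,T)$ is the sum of the $k$ smallest distances $|x-p|$ with $p\in T$. It is infinite if $|T|<k$. As in [1], a member of $T$ counts as its own neighbor.

The *threshold* $W$ is the $n$-th greatest of the weights $w(p,D)$, $p\in D$. A point $x$ is an *inlier* if $w(x,D)<W$, and an *outlier* otherwise.

**Definition 3.1:** A set $S\subseteq D$ is a *solving set* if $w(q,S)<W$ for every $q\in D\setminus S$. It is *robust* if, moreover, $w(p,S)<W$ for every inlier $p\in D$. The respective minimum sizes are $\sigma$ and $\rho$.

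A solving set contains all outliers in $D$. By Proposition 4.2 of [1], these definitions are equivalent to the original ones. Adding the nearest neighbors of every member of a solving set gives $\rho\le k\sigma$.

**Definition 3.2:** Let $D$ be an i.i.d. sample from a distribution $\mu$. For $T\subseteq D$, put
$$\mathrm{fp}_t(T)=\mu\{x: w(x,D)<t\le w(x,T)\}.$$
The *false positive probability* is $\mathrm{fp}(T)=\mathrm{fp}_W(T)$. We write $\overline{\mathrm{fp}}(T)$ for the average of $\mathrm{fp}_t(T)$ over $t\in[(1-\frac1{2k})W,\,W]$.

The false positive rate of [1] corresponds to $\mathrm{fp}(T)$ divided by the probability of an inlier. Our lower bounds therefore apply to it directly. Our upper bounds apply within a factor of two whenever at least half of the queries are inliers.

The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences. Logarithms are natural, and $z_+=\max\{z,0\}$. Let $\omega$ be the uniform distribution on the unit sphere. Fix $C_0\ge1$ such that every ball of radius $\theta$ has $\omega$-measure at most $C_0\theta^{d-1}$.

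We use two facts about a Poisson process $\Pi$ with finite intensity $\kappa$ [11].

- *Mecke's formula:* $\mathbb E\sum_{p\in\Pi}f(p,\Pi)=\int\mathbb E f(x,\Pi+x)\,d\kappa(x)$ for $f\ge0$, where $\Pi+x$ is $\Pi$ with the point $x$ added. For ordered pairs of distinct points, the same holds with $\Pi+x+x'$ and $\kappa\otimes\kappa$.
- *Conditioning:* if $\kappa=N\mu$, then $\Pi$ conditioned on $|\Pi|=N$ is an i.i.d. sample from $\mu$. By Stirling's bound, this event has probability at least $1/(e\sqrt N)$.

## 4 Building Hard Data Sets

In this section and the next, $d\ge2$. Fix $\theta\in(0,1]$ and put $g=k\theta^2/256$.

**Definition 4.1:** A *site*, in coordinates relative to its center, consists of a *core* of points of norm at most $1$ and a *rim* $P$ of points with norms in $[3,8]$. The site is *dense* if every unit vector has at least $k$ core points within distance $g/k$. A set $T$ *serves* the unit vector $u$ at the site if it contains at least $k/2$ core points within distance $\theta$ of $u$.

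Our data sets are unions of sites whose centers are at least $10k+16$ apart. For a site with rim $P$, define
$$H(x,P)=k(|x|-1)-\sum_{p\in P}\big(|x|-1-|x-p|\big)_+ .$$
The next lemma shows that $H$ is nearly the true weight, and that a subset attains it only in the directions it serves.

**Lemma 4.2:** Let $D$ be a union of $G$ sites and let $T\subseteq D$. At a site with rim $P$, let $x=ru$ with $|u|=1$ and $3\le r\le8$.

1. We have $w(x,D)\ge H(x,P)$. If the site is dense and $|P|\le k$, then $w(x,D)\le H(x,P)+g$.
2. If $|P|\le k/4$ and $T$ does not serve $u$, then $w(x,T)\ge H(x,P)+4g$.
3. The $\omega$-measures of the directions served by $T$, summed over all sites, total at most $2C_0\theta^{d-1}|T|/k$.
4. If $2k<W\le4k$, then $\sigma$ is at least the number of nonempty sites, and at most $kG$ plus the number of rim points.

*Proof:* Call $|x-y|-(r-1)$ the excess of $y$. For a core point $y$ we have $\langle u,u-y\rangle\ge0$, and hence
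$$|x-y|^2\ge(r-1)^2+|u-y|^2.$$
Since $|x-y|+r-1\le16$, its excess is at least $|u-y|^2/16$. Points of other sites have excess greater than $1$. The distances from $x$ to any $k$ data points sum to at least $H(x,P)$ plus the excesses of those not in $P$.

This gives the lower bound in (1). For the upper bound, take the rim points closer to $x$ than $r-1$, and complete them to $k$ points with core points within $g/k$ of $u$.

In (2), at least $k/4$ of the $k$ nearest points of $T$ lie outside $P$ and have excess at least $\theta^2/16$. They contribute at least $k\theta^2/64=4g$.

For (3), each core point is within $\theta$ of directions of measure at most $C_0\theta^{d-1}$, and a served direction needs $k/2$ such points.

For (4), a solving set must meet every nonempty site, since different sites are at least $10k$ apart. Conversely, cores have diameter at most $2$. So we obtain a solving set by taking all rim points and $k$ points of each core, or the whole core if it is smaller. □

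**Random sites.** Let $\kappa$ be a measure of total mass $m\le k$ on $\{3\le|x|\le8\}$. Define $\mu$ by letting $N\mu$, at each of $G$ sites, be $\kappa$ plus a mass $N/G-m$ spread uniformly over the unit ball. We assume
$$K\log N\le G\le N/K, \tag{1}$$
where $K$ is sufficiently large in terms of $d,k,\theta$.

Expectations will be computed for the Poisson process of intensity $N\mu$. There the sites are i.i.d., and each rim is independent of its core. For large $K$, a site is dense with probability at least $1-1/(1000k)$. To see this, cover the unit sphere by finitely many balls of radius $g/(2k)$ centered on it. Each meets the unit ball in positive volume.

Consider a statistic of a site with values between $0$ and $|P|+k$. It has an exponential tail with parameters depending only on $k$. By Bernstein's inequality, its average over the sites is within any fixed tolerance of its mean, except with probability $2e^{-c'G}$, where $c'$ depends on $k$ and the tolerance. The tolerances and the number of statistics used below depend only on $d,k,\theta$. By (1) and conditioning, all these estimates hold together for the i.i.d. sample with probability at least $1-1/N$. This is what "with high probability" means in Sections 4 and 5.

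**Definition 4.3:** Let $k\ge k_0$, a sufficiently large constant depending on $d$, and let $\theta\le k^{-1/4}$. Put
$$m=k/8,\qquad \tau=10^4/\sqrt k\le1/10,\qquad s=k\tau .$$
In the *thick rim model*, $\kappa/m$ is the law of $ru$, where $u\sim\omega$ and $r$ is independent and uniform in $[4-\tau,4+\tau]$. The number of outliers sought is $n=\lceil mG/2\rceil$.

The thickness is chosen to dominate the sampling noise. Note that $g\le s/100$. Let $h=\mathbb E H(4u,P)$. This number does not depend on $u$ and lies in $[21k/8,3k]$.

Call a pair $(P,u)$ *typical* if $|P|\le k/4-1$ and $|H(4u,P)-h|\le s/100$. The variances of $|P|$ and $H(4u,P)$ are at most $m$ and $9m$. By Chebyshev's inequality, a pair is typical with probability at least $0.999$.

**Lemma 4.4:** Fix $u$ and $P$ with $|P|\le k/4-1$. Let $\phi(r)$ be either $H(ru,P)$ or $H(ru,P+ru)$, with $r$ uniform in $[4-\tau,4+\tau]$. Then $\Pr[\phi(r)\in J]\le|J|/s$ for every interval $J$. If $(P,u)$ is typical, then also:

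1. $\Pr[\phi(r)\in J]\ge|J|/(2s)$ for every interval $J\subseteq I:=[h-s/3,\,h+s/3]$;
2. each of the events $\phi(r)\ge h-0.12s$ and $\phi(r)\le h+0.12s$ has probability at least $0.55$.

*Proof:* Each function $(r-1-|ru-p|)_+$ is nondecreasing and 2-Lipschitz in $r$. Also $H(ru,P+ru)=H(ru,P)-(r-1)$. Hence all slopes of $\phi$ lie in $[k/2,k]$, which gives the first assertion.

For a typical pair, $|\phi(4)-h|\le s/100+3\le s/50$. So the range of $\phi$ contains $I$, which gives (1). The events in (2) hold for $r\ge4-\tau/10$ and $r\le4+\tau/10$, respectively. □

**Proposition 4.5:** In the thick rim model, with high probability, $|W-h|\le0.13s$ and $G/2\le\sigma\le3kG$.

*Proof:* Count the rim points $p$ with $H(p,P)\ge h-0.12s$ at dense sites with $|P|\le k/4$. By Mecke's formula and Lemma 4.4, their expected number per site is at least $0.55\cdot0.999^2m>0.54m$. With high probability there are at least $0.53mG\ge n$ of them. Lemma 4.2(1) gives $W\ge h-0.12s$.

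In the same way, at least $0.53mG$ rim points weigh at most $h+0.12s+g\le h+0.13s$. There are at most $1.01mG$ rim points in all. A core point weighs more than $2k$ only if its core has fewer than $k$ points, and with high probability there are at most $0.01mG$ such points. Hence at most $0.49mG<n$ points weigh more than $h+0.13s$.

It follows that $2k<W\le4k$. At least half of the sites are dense, so Lemma 4.2(4) gives the bounds on $\sigma$. □

## 5 On the Size of Robust and Accurate Solving Sets

If the data may be placed freely, every rim point can be put just below the threshold.

**Theorem 5.1:** For $d\ge2$ and $k\ge8$, there are data sets in $\mathbb R^d$, with $n=1$ and $\sigma$ arbitrarily large, such that $\rho\ge k\sigma/48$.

*Proof:* Let $m=\lfloor k/4\rfloor$ and $\theta=1/m$. Take $G$ dense sites, each with a rim forming a regular $m$-gon of radius $4$ about its center. By symmetry, all these rim points have the same value $H(p,P)=h_0\in[9k/4,3k]$.

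Add one dense site with a single rim point, at the radius $r\in[3,8]$ given by $(k-1)(r-1)=h_0+2g$. By Lemma 4.2(1), this point is the only outlier, and $h_0+2g\le W\le h_0+3g$. Lemma 4.2(4) gives $G\le\sigma\le3kG$.

By Lemma 4.2(2), a robust solving set serves the direction of every polygon vertex. These directions are at least $2\sin(\pi/m)>2\theta$ apart, so they need disjoint sets of core points. Thus $\rho\ge Gmk/2\ge k\sigma/48$. □

In a random sample, only some rim points fall close to the threshold. We count those that also have well separated directions.

**Theorem 5.2:** For $d\ge2$ and $k\ge2$ there is $K=K(d,k)$ with the following property. For all positive integers $N,G$ satisfying (1), there are $\mu$ and $n$ such that, with probability at least $1-1/N$,
$$G/2\le\sigma\le3kG\qquad\text{and}\qquad\rho\ge c\,k^\alpha\sigma .$$

*Proof:* For $k<k_0$ the second inequality follows from $\rho\ge\sigma$, and the two-sphere model in the proof of Theorem 5.3, with $\lambda=1$, supplies the first. For $k\ge k_0$, use the thick rim model with
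$$\theta=c_2k^{-\gamma},\qquad\gamma=\max\Big\{\frac14,\frac3{2(d+1)}\Big\}.$$
Put $\xi=g/s$. Then $m\xi=c_1k^{3/2}\theta^2=c_1c_2^2k^\alpha$ for an absolute constant $c_1$. Since $k^{3/2}\theta^{d+1}\le c_2^{d+1}$, we can choose $c_2\le1$, depending only on $d$, so that
$$12\,C_0(2\theta)^{d-1}m\xi\le1. \tag{2}$$
As $\gamma\le1/2$, we have $g\ge c_2^2/256$. Hence $2\tau\le g$ once $k_0$ is large.

Fix an interval $J=[ig,(i+1)g]\subseteq I$ with $i$ an integer. Call a rim point $p$ *critical* if $|P|\le k/4$ and $H(p,P)\in J$. By Mecke's formula and Lemma 4.4(1), a site has at least $m\xi/3$ critical points in expectation.

Next we bound the expected number of ordered pairs of critical points whose directions are within $2\theta$. In the two-point Mecke formula, fix the directions $u,u'$ and the remaining rim $P$, where $|P|+2\le k/4$. Put
$$F(r,r')=H(ru,\,P+ru+r'u').$$
Only one summand depends on $r'$, so $|F(r,r')-F(r,4)|\le\tau$. If $ru$ is critical, then $F(r,4)$ lies in a fixed interval of length $g+2\tau\le2g$. This is a condition on $r$ alone, and by Lemma 4.4 it has probability at most $2\xi$. For every fixed $r$, the same lemma shows that $r'u'$ is critical with probability at most $\xi$. By (2), the expected number of pairs is at most
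$$2C_0(2\theta)^{d-1}(m\xi)^2\le m\xi/6 .$$

Call a critical point *isolated* if it belongs to no such pair. A site has at least $m\xi/6$ isolated points in expectation, and their number is independent of the core. With high probability, the dense sites contain at least $Gm\xi/7$ isolated points. This holds simultaneously for all choices of $J$, whose number depends only on $d$ and $k$.

By Proposition 4.5, $[W-4g,W-2g]\subseteq I$, so this interval contains one of the intervals $J$. By Lemma 4.2(1), the corresponding isolated points at dense sites are inliers. By Lemma 4.2(2), a robust solving set serves all their directions. These directions need disjoint sets of core points, so
$$\rho\ge\frac k2\cdot\frac{Gm\xi}7\ge c\,k^\alpha\sigma. \qquad\square$$

The same model produces false positives. The subset below may be chosen with full knowledge of $D$ and $\mu$.

**Theorem 5.3:** For $d\ge2$, $k\ge2$ and $\lambda\ge1$ there is $K=K(d,k,\lambda)$ with the following property. For all positive integers $N,G$ satisfying (1), there are $\mu$ and $n$ such that, with probability at least $1-1/N$, we have $G/2\le\sigma\le3kG$ and every $T\subseteq D$ with $|T|\le\lambda\sigma$ satisfies
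$$\mathrm{fp}(T)\ge c\Big(\psi+\frac1k\Big)\frac\sigma N .$$
For $k\ge k_0$, the statement also holds with the conclusion $\overline{\mathrm{fp}}(T)\ge c\,\psi\sigma/N$.

*Proof:* Let $\theta_\lambda=(120C_0\lambda)^{-1/(d-1)}$. If $\theta\le\theta_\lambda$ and $\sigma\le3kG$, then by Lemma 4.2(3) the directions served by $T$ have total measure at most $G/20$. We obtain the two terms of the bound from two models.

*The term $\psi$, for $k\ge k_0$.* Use the thick rim model with $\theta=\min\{k^{-1/4},\theta_\lambda\}$. With high probability, the directions $u$ at dense sites for which $(P,u)$ is typical have total measure at least $0.9G$. Those not served by $T$ have total measure at least $0.85G$.

Let $t\in[(1-\frac1{2k})W,W]$. Then $|t-W|\le2$, so $J=[t-4g,t-2g]\subseteq I$ by Proposition 4.5. In each of the unserved directions above, Lemma 4.4(1) gives $H(ru,P)\in J$ with probability at least $g/s$. For such a query $x=ru$, Lemma 4.2 gives $w(x,D)<t\le w(x,T)$. Therefore
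$$N\,\mathrm{fp}_t(T)\ge0.85\,Gm\,g/s\ge c\sqrt k\,\theta^2\sigma\ge c\,\psi\sigma .$$
This bounds both $\mathrm{fp}$ and $\overline{\mathrm{fp}}$.

*The term $1/k$, for $k\ge2$.* We use a two-sphere model. Let $\theta=\theta_\lambda$ and $n=\lceil G/20\rceil$. Define $r_1\in(4,8)$ by $(k-1)(r_1-1)=3k+2g$. Let $\kappa$ spread mass $1$ uniformly over each of the spheres of radii $4$ and $r_1$.

With probability greater than $0.13$, a site is dense and its rim is a single point of norm $r_1$. That point weighs at least $3k+2g$. With high probability there are at least $G/10\ge n$ such sites.

At a dense site, core points weigh at most $2k$. A rim point weighs at most $3k+3g$, as witnessed by itself and $k-1$ core points. At any other site, at most $|P|+k$ points weigh more than this. The expected number of heavier points per site is thus at most $(2+k)/(1000k)\le0.002$, and with high probability there are fewer than $n$ in all. Hence
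$$3k+2g\le W\le3k+3g .$$
With high probability there are also at most $3G$ rim points and at least $G/2$ dense sites. Lemma 4.2(4) gives $G/2\le\sigma\le3kG$.

Finally, with high probability at least $G/10$ sites are dense and have an empty rim. At these sites, a query $x=4u$ has $w(x,D)\le3k+g<W$. If $u$ is not served, then $w(x,T)\ge3k+4g>W$. So
$$N\,\mathrm{fp}(T)\ge G/10-G/20\ge\sigma/(60k).$$

Choose the first model if $k\ge k_0$ and $\psi\ge1/k$. Otherwise $\psi\le k_0/k$, and the second model suffices. □

## 6 Algorithms for Robust and Accurate Solving Sets

If $W=0$, there are no inliers and all claims of this section are trivial. We assume $W>0$.

For $t>0$, partition $\mathbb R^d$ into a grid of half-open cubes of diameter $t/(20k)$, called *cells*. For a cell $Q$, let $Q^*$ be the union of the $O(1)$ cells within distance $2t/k$ of it. For a finite measure $\nu$, put
$$\Phi(\nu)=\sum_Q\min\{k,\nu(Q)\}.$$
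We identify point sets with their counting measures. Two observations will be used repeatedly.

- **(A)** If $x\in Q$ and $w(x,T)<t$, then $|T\cap Q^*|>k/2$. Indeed, fewer than $k/2$ of the $k$ distances can reach $2t/k$.
- **(B)** At most $C\Phi(\nu)/k$ cells have $\nu(Q^*)>k/4$. Indeed, the cells of such a $Q^*$ contribute more than $k/4$ to $\Phi(\nu)$, and each cell lies in $O(1)$ sets $Q^*$.

**Lemma 6.1:** For $t=W$, we have $\Phi(D)\le C\sigma$.

*Proof:* Let $S$ be a minimum solving set. Either $D\cap Q\subseteq S$, or (A) applies to $S$ and a point of $(D\setminus S)\cap Q$. In both cases $\min\{k,|D\cap Q|\}\le2|S\cap Q^*|$. Sum over $Q$. □

**Net algorithm.** The input is $D$, $W$ and $\varepsilon\in(0,1/2]$. Rescale so that $t=W=k$. Cells then have diameter $b=1/20$. For every cell $Q$ with $|D\cap Q^*|>k/2$, proceed as follows.

1. Let $z_Q$ be its center, and let $\Sigma_Q$ be the sphere of radius $2b$ about $z_Q$.
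2. Choose $Y_Q\subseteq\Sigma_Q$, of size $O(\varepsilon^{-(d-1)/2})$, such that every point of $\Sigma_Q$ is within $\sqrt{b\varepsilon}$ of $Y_Q$.
3. Select $k$ nearest data points of $z_Q$ and of each $y\in Y_Q$.

The output $T_\varepsilon$ is the set of all selected points.

**Lemma 6.2:** We have $|T_\varepsilon|\le C\varepsilon^{-(d-1)/2}\sigma$. Every inlier $x\in\mathbb R^d$ satisfies
$$w(x,T_\varepsilon)\le\max\{w(x,D)+\varepsilon W,\;W/2\}.$$

*Proof:* The size bound follows from (B) and Lemma 6.1. By (A), the cell $Q$ containing $x$ is processed. If at least $k$ data points lie within $4b$ of $z_Q$, then $w(x,T_\varepsilon)\le5bk\le W/2$.

Otherwise, all data points within $4b$ of $z_Q$ are selected. Let $p$ be an unselected data point. The segment $xp$ crosses $\Sigma_Q$ at a point $z$ at distance at least $b$ from both ends. Take $y\in Y_Q$ with $|y-z|^2\le b\varepsilon$. Apply the inequality
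$$|v+v'|\le|v|+\frac{\langle v,v'\rangle}{|v|}+\frac{|v'|^2}{2|v|}$$
with $v'=y-z$, first for $v=z-x$ and then for $v=z-p$. The linear terms cancel, leaving
$$|x-y|+|y-p|\le|x-p|+\varepsilon .$$
Since $p$ was not selected for $y$, there are $k$ selected points within $|y-p|$ of $y$. They lie within $|x-p|+\varepsilon$ of $x$.

For $i\le k$, either the $i$ nearest data points of $x$ are all selected, or this argument applies to one of them. So the $i$-th neighbor distance grows by at most $\varepsilon$. Summing over $i$ proves the claim. □

**Corollary 6.3:** Every data set on the line has a robust solving set of size $O(\sigma)$ that accepts every inlier of $\mathbb R$.

*Proof:* Here $\Sigma_Q$ has two points, so we may take $y=z$ and $\varepsilon=0$ above. Add the outliers of $D$, of which there are at most $\sigma$. □

In higher dimension, $T_\varepsilon$ can err only in the band
$$B_\varepsilon=\{x:(1-\varepsilon)W\le w(x,D)<W\}.$$
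The next lemma bounds the content of this band for every distribution, although $W$ depends on the sample.

**Lemma 6.4:** Let $D$ be an i.i.d. sample from any $\mu$. Let $1/k\le\varepsilon\le1/2$ and $\beta=\min\{1,\varepsilon\sqrt k\}$. With probability at least $1-1/N$, simultaneously for all $n$,
$$|D\cap B_\varepsilon|+N\mu(B_\varepsilon)\le C\beta\sigma+Ck^{d+2}\log N .$$

*Proof:* The left side is at most $2N$, so we may assume $N\ge2k$. Put $N'=N-k\ge N/2$ and $L=(k+4)\log N$. Note that $\beta\ge k^{-1/2}$.

*Step 1: fixing the threshold.* For every $n$, the threshold is the sum of the distances from one sample point to $k-1$ others. There are at most $N^k$ choices of the indices involved. Fix one choice and condition on its $k$ points. Call their set $A$ and the resulting sum $t$, which we may assume positive.

Replace the other points by a Poisson process $\Pi$ of intensity $N'\mu$, so that now $D=A+\Pi$. Use the grid for $t$, and put
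$$J=[(1-\varepsilon)t,\,t),\qquad B=\{x:w(x,D)\in J\}.$$
We show that, except with probability $2e^{-L}$,
$$|\Pi\cap B|+N'\mu(B)\le C\beta\,\Phi(D)+Ck^{d+1}L. \tag{3}$$
After conditioning on $|\Pi|=N'$ and taking a union bound, the failure probability is at most $N^k\cdot e\sqrt N\cdot2e^{-L}\le1/N$. The lemma then follows from (3) at $t=W$ and Lemma 6.1, since $A$ adds at most $k$ points to the band.

*Step 2: expectations.* Let $\nu=N'\mu+A$ and $m_Q=N'\mu(Q)$, and put
$$Z_Q=|\Pi\cap B\cap Q|+N'\mu(B\cap Q).$$
If $Q$ contains $k$ data points, every point of $Q$ weighs at most $t/20$. Hence
$$Z_Q\le(m_Q+k)\,\mathbf 1[\,|\Pi\cap Q|<k\,]. \tag{4}$$
By Mecke's formula,
$$\mathbb EZ_Q=\int_Q\big(\Pr[w(x,D+x)\in J]+\Pr[w(x,D)\in J]\big)\,N'd\mu(x). \tag{5}$$

Fix $x\in Q$ and either of the two weights in (5). Generate $\Pi\cap Q$ as the first $V$ terms of an i.i.d. sequence in $Q$, where $V$ is independent and Poisson with mean $m_Q$. Condition on this sequence and on all points outside $Q$. The weight is then a nonincreasing function $f(V)$.

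If $f(j)\in J$, the $k$-th neighbor of $x$ is at distance at least $t/(2k)$. The next term of the sequence is within $t/(20k)$ of $x$, so $f(j+1)\le f(j)-t/(3k)$. Thus at most $3\varepsilon k+1\le4\varepsilon k$ integers $j$ have $f(j)\in J$, and all of them are less than $k$. For $j<k$, Stirling's bound gives
$$m_Q\Pr[V=j]=(j+1)\Pr[V=j+1]\le\sqrt k .$$
The sum of these quantities over all $j<k$ is also at most $k$. Therefore $\mathbb EZ_Q\le2\min\{k,4\varepsilon k^{3/2}\}\le8\beta k$.

We use this estimate for the cells with $\nu(Q^*)>k/4$, which are counted by (B). For any other cell, (A) shows that both events in (5) require $|D\cap Q^*|>k/2-1$. This count has mean and variance at most $k/4$. By Chebyshev's inequality each event has probability at most $16/k$, a bound that is trivial for $k<8$. Thus $\mathbb EZ_Q\le32\beta\min\{k,\nu(Q)\}$ for these cells. Altogether,
$$\sum_Q\mathbb EZ_Q\le C\beta\,\Phi(\nu).$$

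*Step 3: concentration.* Let $a=1/(17k)$. If $m_Q\le16k$, then $aZ_Q\le1$ by (4), so $\mathbb Ee^{aZ_Q}-1\le2a\,\mathbb EZ_Q$. If $m_Q>16k$, then (4) and the Poisson lower tail bound give
$$\mathbb Ee^{aZ_Q}-1\le e^{m_Q/32}e^{-m_Q/8}\le e^{-k}\le\beta .$$
There are at most $\Phi(\nu)/k$ cells of the second kind. Hence
$$\sum_Q\log\mathbb Ee^{aZ_Q}\le C\beta\,\Phi(\nu)/k .$$

The variable $Z_Q$ depends only on the points within distance $t$ of $Q$. Color the grid periodically with $M=O(k^d)$ colors, so that cells of equal color are more than $2t$ apart. The variables of one color are then independent. By Markov's inequality, except with probability $e^{-L}/M$, they satisfy
$$a\sum Z_Q\le\sum\log\mathbb Ee^{aZ_Q}+L+\log M .$$
Adding over the colors, we obtain, except with probability $e^{-L}$,
$$\sum_QZ_Q\le C\beta\,\Phi(\nu)+Ck^{d+1}L. \tag{6}$$

*Step 4: returning to the sample.* The variables $U_Q=\min\{1,|D\cap Q|/k\}$ are independent and sum to $\Phi(D)/k$. Moreover,
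$$\mathbb EU_Q\ge1-\mathbb Ee^{-|D\cap Q|/k}\ge1-e^{-\nu(Q)/(2k)}\ge\tfrac14\min\{1,\nu(Q)/k\}.$$
Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb Ee^{-\Phi(D)/k}\le e^{-\Phi(\nu)/(8k)}$. So $\Phi(\nu)\le8\Phi(D)+8kL$, except with probability $e^{-L}$. Together with (6), this proves (3). □

**Repair algorithm.** Start from $T_\varepsilon$ and the outliers of $D$. Add $k$ nearest neighbors of every data point in $B_\varepsilon$. By Lemma 6.2, the result is always a robust solving set.

**Theorem 6.5:** Let $d\ge2$, and let $D$ be an i.i.d. sample from any distribution on $\mathbb R^d$. With probability at least $1-1/N$, simultaneously for all $n$,
$$\rho\le Ck^\alpha\sigma+Ck^{d+3}\log N .$$

*Proof:* For $d\ge5$, use $\rho\le k\sigma$. For $2\le d\le4$, run the Repair algorithm with $\varepsilon=\min\{1/2,k^{-3/(d+1)}\}\ge1/k$. By Lemmas 6.2 and 6.4, its output has size at most
$$\sigma+C\varepsilon^{-(d-1)/2}\sigma+C\varepsilon k^{3/2}\sigma+Ck^{d+3}\log N .$$
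Both $\varepsilon^{-(d-1)/2}$ and $\varepsilon k^{3/2}$ are $O(k^\alpha)$. □

**Theorem 6.6:** For $d\ge2$ there is $\lambda_0=\lambda_0(d)$ with the following property. Let $\lambda\ge\lambda_0$, and let $D$ be an i.i.d. sample from any distribution on $\mathbb R^d$. With probability at least $1-1/N$, for every $n$ there is a solving set $T$ with $|T|\le\lambda\sigma$ such that
$$N\,\mathrm{fp}(T)\le C(\psi+k^{-1/2})\sigma+Ck^{d+2}\log N,$$
$$N\,\overline{\mathrm{fp}}(T)\le C\psi\sigma+Ck^{d+2}\log N .$$

*Proof:* Let $T$ be the union of a minimum solving set and $T_\varepsilon$, where $\varepsilon=(C_1/\lambda)^{2/(d-1)}$. Choose $C_1$, and then $\lambda_0$, large enough that $|T|\le\lambda\sigma$ and $\varepsilon\le1/4$. Put $\varepsilon'=\max\{1/k,2\varepsilon\}$.

Let $t\in[(1-\frac1{2k})W,W]$. Since $t>W/2$, Lemma 6.2 shows that a query $x$ counted by $\mathrm{fp}_t(T)$ satisfies
$$w(x,D)<t\le w(x,D)+\varepsilon W .$$
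Thus $x\in B_{\varepsilon'}$. Moreover, each $x$ is counted for at most a fraction $2k\varepsilon$ of the thresholds $t$. Hence
$$\mathrm{fp}(T)\le\mu(B_{\varepsilon'}),\qquad\overline{\mathrm{fp}}(T)\le\min\{1,2k\varepsilon\}\,\mu(B_{\varepsilon'}).$$
Apply Lemma 6.4 with $\varepsilon'$. Its parameter $\beta$ satisfies $\beta\le C(\psi+k^{-1/2})$ and $\min\{1,2k\varepsilon\}\beta\le C\psi$. □

## 7 Discussion

The hard distributions depend on $N$, $k$ and, for false positives, $\lambda$. They place a sparse rim next to a much denser core. Some such contrast is necessary.

**Proposition 7.1:** Suppose that, for every $x$ with $w(x,D)<2W$, at most $\Lambda k$ data points lie within twice the $k$-th neighbor distance of $x$. Then some robust solving set of size at most $C\Lambda\sigma$ accepts every inlier of $\mathbb R^d$.

*Proof:* Use the scale of the Net algorithm. At most $C\sigma/k$ cells contain an inlier, and their centers weigh less than $2W$. For each such center, with $k$-th neighbor distance $r$, select all data points within $2r$. If $r\le4b$, every point of the cell gets weight at most $W/2$. Otherwise, the $k$ nearest neighbors of every point of the cell lie within $r+2b\le2r$ of the center, and are selected. Finally, add the outliers of $D$. □

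The lower bounds therefore do not conflict with the small ratios measured in [1]. They show that those ratios cannot be guaranteed, even for independent samples in the plane.

The results have three limitations. First, the lower bounds concern the predictor of [1], which uses a subset of the data and the original threshold. They do not cover synthetic prototypes or a recalibrated threshold. Second, the constants and additive terms are large, so the theorems describe orders of growth and give no numerical forecasts.

Third, for $\lambda>k^{(d-1)/2}$ the bounds on $\mathrm{fp}$ do not match. The worst-case coefficient of $\sigma/N$ then lies between order $\psi+1/k$ and order $k^{-1/2}$, and we leave its value open. This gap concerns the exact position of the threshold. For $k\ge k_0$, the averaged quantity $\overline{\mathrm{fp}}$ has worst-case order $\psi\sigma/N$ for every $\lambda\ge\lambda_0$, up to the additive term.

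## 8 Conclusions

On arbitrary Euclidean data, the factor $k$ for making a solving set robust can be improved in order only on the line. On independent samples with $\sigma\ge k^{d+3}\log N$, it can also be improved in dimensions two to four, to exactly $k^{3(d-1)/(2(d+1))}$, and in no higher dimension. In the same regime and for $d\ge2$, the best false positive probability that $\lambda\sigma$ points can guarantee stays at order $\sigma/N$ until $\lambda$ is about $k^{(d-1)/4}$. It then decreases as $\lambda^{-2/(d-1)}$, at least until $\lambda=k^{(d-1)/2}$, and it never falls below order $\sigma/(kN)$.
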